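# OPTIMAL CLOCKS FOR SEQUENTIAL RECOVERY IN TENSOR PCA

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In order-$p$ multi-spiked tensor PCA, online stochastic gradient descent finds the spikes in stages whose endpoints depend on unobservable overlaps. A recent threshold rule locates these endpoints within $O(h^{-1}\log N)$ steps, where $N$ is the dimension and $h$ is the effective step size. We determine the best resolution available from first-order information when $N^{1-p}\le h\ll N^{-(p-2)/2}$. The per-sample loss terms locate each recovery time, and the time of full certified recovery, with error of order $(hN)^{-1/2}$. For cubic tensors with $hN\to\infty$, the report falls on the exact step. An average of gradients locates each intermediate certified time with an asymptotically normal error, smaller than the earlier bound by a factor of at least $N^{1/4}$. Under Gaussian noise, no stopping rule based on all gradients and iterates improves the first rate or the second limit law. The upper bounds allow sub-Gaussian noise and Haar initialization.

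## 1 INTRODUCTION

A training run that learns one direction after another has natural checkpoints: the steps at which a new direction first meets a target accuracy. Accuracy is measured against the ground truth, so these steps must be inferred from losses and gradients. We ask how precisely this can be done, in a model where the question has a sharp answer.

**Stages in multi-spiked tensor PCA.** In the online form of the spiked tensor model (Montanari & Richard, 2014), step $t$ supplies a new tensor

$$Y^t=\sqrt N\sum_{i=1}^r\lambda_iv_i^{\otimes p}+W^t. \tag{1}$$

Stochastic gradient descent (SGD) over orthonormal $N\times r$ frames matches its columns to the spikes $v_i$ in a greedy order (Ben Arous et al., 2026). Two latent times mark stage $k$. At the *recovery time* $\beta_k$, the selected overlap reaches a prescribed level. At the *certified time* $\tau_k$, the competing overlaps have also fallen below a small tolerance. Anonymous (2026, Theorem 3.2) shows that a windowed threshold on the per-sample loss finds the greedy order and reports each $\tau_k$ within $O(h^{-1}\log N)$ steps, on a fixed set of separated initializations.

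**How finely can the stages be timed?** An overlap climbs from $0.01$ to $0.99$ in $O(h^{-1})$ steps, so that guarantee is wider than the whole transition. *What is the smallest timing error that an observer of SGD can achieve?* We fit a two-parameter curve to the start of each loss drop and extrapolate it. **The resulting error in $\beta_k$ is of order $(hN)^{-1/2}$, which is optimal, and the exact step can be identified if and only if $hN\to\infty$.**

**What the gradients add.** Before the last stage, certification waits for overlaps smaller than $N^{-1/2}$ to decay. We measure them by averaging the gradients of the column just recovered. This clock for $\tau_k$ is asymptotically efficient, including the constant.

### 1.1 Our Contributions

- **A loss clock at the optimal rate.** It reports the greedy order, the strength of each recovered spike, every $\beta_k$, and the final certified time $\tau_r$ (Theorem 3.1).
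- **An efficient certification clock.** For $k<r$, its error has a normal limit with an explicit variance (Theorem 3.1).
- **Matching lower bounds.** They hold for every stopping rule that sees the full history of gradients and iterates (Theorem 3.2).

For $h=N^{-(p-2)/2+o(1)}$, the errors compare as follows, in steps and up to factors $N^{o(1)}$.

| Latent time | Anonymous (2026) | This paper | Optimality |
|---|---|---|---|
| $\beta_k$ and $\tau_r$, $p=3$ | $N^{1/2}$ | $0$ | exact step |
| $\beta_k$ and $\tau_r$, $p\ge4$ | $N^{(p-2)/2}$ | $N^{(p-4)/4}$ | optimal rate |
| $\tau_k$, $k<r$ | $N^{(p-2)/2}$ | $N^{(2p-5)/4}$ | optimal rate and constant |

The upper bounds cover every initialization and step size of the earlier theorem, and also Haar initialization (Corollary 3.3). Section 4 lists what remains open.

**Related work.** The monitoring problem and the certified times are due to Anonymous (2026), the closest work. Sequential elimination was proved by Ben Arous et al. (2026), using the drift and martingale method of Ben Arous et al. (2021). Explicit blow-up times appear in Ben Arous et al. (2024) and, for shallow networks, in Ren et al. (2025). Those times depend on the unknown initial overlaps. Data-driven stopping rules exist for tensor power iteration (Wu & Zhou, 2024) and for SGD in other settings (Aolaritei et al., 2026; Jahn et al., 2026); they aim at the quality of the output. Niesen & Tchamkerten (2009) formulated the problem of tracking a hidden stopping time. Burnashev & Tchamkerten (2012) solved it asymptotically for Gaussian random walks by thresholding an estimate of the state, a principle that both of our clocks follow.

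## 2 SETTING

### 2.1 Model and online dynamics

Fix $p\ge3$, $r\ge2$ and known weights $\lambda_1\ge\dots\ge\lambda_r>0$. Put $d=p-2$ and $\Lambda=\operatorname{diag}(\lambda_j)$. In (1), the frame $V=(v_1,\dots,v_r)$ is orthonormal and unknown. The noise $W^t$ is the symmetrization of a raw tensor. All raw entries, over all $t$, are i.i.d. and centered, with variance $\nu^2>0$ and bounded sub-Gaussian norm.

For the iterate $X_t=(x_{1,t},\dots,x_{r,t})$, define

$$g_{j,t}=N^{-1/2}\,Y^t\big(\cdot,x_{j,t-1}^{\otimes(p-1)}\big),\qquad G_t=(g_{1,t},\dots,g_{r,t}),\qquad U_{j,t}=\langle g_{j,t},x_{j,t-1}\rangle. \tag{2}$$

Up to known factors, $U_{j,t}$ is the $j$th term of the loss $-\sum_j\lambda_j\langle Y^t,x_j^{\otimes p}\rangle$, and $g_{j,t}$ is its gradient. Let $\Pi_XA=A-X\operatorname{Sym}(X^\top A)$. SGD with the polar retraction and step size $h/\sqrt N$ is

$$X_t=(X_{t-1}+\Xi_t)(I+\Xi_t^\top\Xi_t)^{-1/2},\qquad \Xi_t=hp\,\Pi_{X_{t-1}}(G_t\Lambda). \tag{3}$$

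We assume throughout that

$$\kappa:=hN^{d/2}\to0,\qquad h\ge N^{-A}\ \text{ for some fixed }A. \tag{4}$$

Stages last on the order of $S=N^{d/2}/h$ steps. The overlap matrix is $M_t=V^\top X_t$.

### 2.2 Latent order and certified stages

Call $y\in\mathbb R^{r\times r}$ *generic* if the numbers $\lambda_i\lambda_jy_{ij}^d$ are nonzero and distinct. Until Corollary 3.3, $V$ and $X_0$ are deterministic and $\sqrt NM_0\to y$ for a generic $y$.

Select the pair $(i_1,j_1)$ with the largest positive value of $\lambda_i\lambda_jy_{ij}^d$ and delete its row and column. Repeat while a positive value remains. This gives pairs $(i_k,j_k)$ for $k\le r_*$. If $p$ is even or all entries of $y$ are positive, then $r_*=r$. Set $L_k=\lambda_{i_k}\lambda_{j_k}$ and

$$y_{ij}(s)=y_{ij}\big(1-pd\lambda_i\lambda_jy_{ij}^d\,s\big)^{-1/d},\qquad T_k=\big(pdL_ky_{i_kj_k}^d\big)^{-1}. \tag{5}$$

Thus $\dot y_{ij}=p\lambda_i\lambda_jy_{ij}^{p-1}$, and $0=:T_0<T_1<\dots<T_{r_*}$. Call a stage $k<r$ *simple* if $|y_{i_kj}(T_k)|$ has a unique maximizer over $j\notin\{j_1,\dots,j_k\}$. For Lebesgue-almost every $y$, all such stages are simple.

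Let $q_k=\operatorname{sgn}(y_{i_kj_k})M_{i_kj_k}$. Let $W_k$ be the largest modulus of an entry of $M$ that shares a row or column with one of the first $k$ selected pairs, those pairs excluded. Put $W_0=0$. Fix $\alpha\in(0,1)$ and constants $C_{\chi,k}>0$, and set

$$\chi_N=\frac{N^{-(p-1)/4}}{\sqrt{\log N}},\qquad \chi_k=C_{\chi,k}\chi_N,\qquad \ell=\log\frac1{\sqrt N\chi_N}=\frac{p-3}4\log N+\frac12\log\log N. \tag{6}$$

The latent times are

$$\beta_k=\min\{t:q_k(t)\ge\alpha\},\qquad \tau_k=\min\Big\{t:\min_{a\le k}q_a(t)\ge\alpha,\ W_k(t)\le\chi_k\Big\}. \tag{7}$$

With $\alpha=1-\varepsilon_{\rm rec}$, the time $\tau_k^B$ of Anonymous (2026) has two further conditions on the surviving overlaps when $k<r$. Lemma B.20, the proof of Lemma B.21 and Proposition B.25 there show that these conditions hold throughout the cleanup interval, which contains $\tau_k$. Under that paper's hypotheses, therefore, $\tau_k=\tau_k^B$ with probability tending to one. None of our proofs depends on this identification.

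### 2.3 A template for the loss drop

Suppose column $j$ approaches a spike of strength $\mu$. To first order, its signal $u=\mu q^p$ travels from $u_1$ to $u_2$ in $\mathcal T_j(\mu;u_1,u_2)/h$ steps, where

$$\mathcal T_j(\mu;u_1,u_2)=\int_{u_1}^{u_2}\frac{du}{p^2\lambda_ju^2\big((\mu/u)^{2/p}-1\big)}. \tag{8}$$

This is strictly decreasing in $\mu$, so the speed of the drop reveals the strength.

Finer timing needs two corrections. The other columns slow the transition through the sum $R$ of their squared overlaps with the same spike. The retraction adds a second-order drift, akin to the corrector of Ben Arous et al. (2022). With $L=\mu\lambda_j$, define

$$\begin{aligned}\gamma(q)&=\big[1+h^2\big(p^2L^2q^{2p-2}(1-q^2)+p\nu^2\lambda_j^2\big)\big]^{-1/2},\\ \psi(q,R)&=\Big(\gamma(q)\big[q+hpLq^{p-1}(1-q^2-R/2)\big],\ (1-hpLq^p)R\Big).\end{aligned} \tag{9}$$

For $w\in\mathbb R^2$, let $\bar q_n(w)$ be the first coordinate of the iterate $\psi^n(w)$.

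## 3 MAIN RESULTS

### 3.1 Reporting algorithms

Fix $\theta$ with $0<3\theta<\lambda_r\alpha^p$. Both algorithms leave the SGD updates unchanged.

**Algorithm 1 (loss clock; run for each column $j$).**

1. Record the first times $\sigma'$ and $\sigma$ at which $U_{j,t}\ge\theta$ and $U_{j,t}\ge2\theta$.
2. Choose $\hat\mu\in\{\lambda_1,\dots,\lambda_r\}$ with $\mathcal T_j(\hat\mu;\theta,2\theta)$ closest to $h(\sigma-\sigma')$. Use $\hat\mu$ in (9).
3. Put $n_0=\lfloor\mathcal T_j(\hat\mu;2\theta,3\theta)/(2h)\rfloor$. At time $\sigma+2n_0$, choose $\hat w$ in the closed disk of radius $1/\log N$ about $((2\theta/\hat\mu)^{1/p},0)$ to minimize
$$\sum_{l=0}^1\Big(h\sum_{n=ln_0}^{(l+1)n_0-1}\big[U_{j,\sigma+n+1}-\hat\mu\,\bar q_n(w)^p\big]\Big)^2.$$
4. Report $(j,\hat\mu)$ at the first $t\ge\sigma+2n_0$ with $\bar q_{t-\sigma}(\hat w)\ge\alpha$.

Write $\hat\beta_k$ for the time of the $k$th report.

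**Algorithm 2 (certification clock; started by the report $(j,\hat\mu)$ at time $\hat\beta_k$).**

1. If every column has been reported, set $\hat\tau_k=\hat\beta_k$ and stop.
2. Otherwise accumulate $H_t=\sum_{\hat\beta_k<t'\le t}g_{j,t'}$. Compute $\hat\zeta(t)=\max_b|\langle H_t,x_{b,t}\rangle|/\|H_t\|$ over the columns $b$ still unreported at time $\hat\beta_k$.
3. Let $\hat\tau_k$ be the first $t\ge\hat\beta_k+\ell/(p\hat\mu\lambda_jh)$ with $\hat\zeta(t)\le\chi_k$.

### 3.2 Theoretical guarantees

Define

$$\Delta_N=\frac1{\sqrt{hN}}+\frac{N^{-p/2}}h,\qquad \rho_k=\frac1{\chi_k\sqrt{hN\ell}},\qquad \varsigma_k^2=\frac{2\nu^2}{p^2\lambda_{i_k}^3\lambda_{j_k}}. \tag{10}$$

If $h\ge N^{1-p}$, then $\Delta_N\le2(hN)^{-1/2}$.

**Theorem 3.1 (Observable order and sharp clocks).** *In the setting of Section 2, fix $\bar T>T_{r_*}$. The following hold for all $k\le r_*$.*

*(a) With probability tending to one, the reports of Algorithm 1 up to time $\bar TS$ are exactly $(j_1,\lambda_{i_1}),\dots,(j_{r_*},\lambda_{i_{r_*}})$, in this order. Both $\beta_k/S$ and $\tau_k/S$ tend to $T_k$ in probability.*

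*(b) We have $\hat\beta_k-\beta_k=O_{\mathbb P}(\Delta_N)$. If $hN\to\infty$, then $\mathbb P(\hat\beta_k=\beta_k)\to1$.*

*(c) If $k=r$, then $\mathbb P(\tau_r=\beta_r,\ \hat\tau_r=\hat\beta_r)\to1$. If $k<r$, then*

$$\hat\tau_k-\tau_k=O_{\mathbb P}\Big(\frac{\Delta_N}{\chi_N\sqrt\ell}\Big),\qquad \hat\beta_k+\frac{2\ell}{pL_kh}-\tau_k=O_{\mathbb P}(h^{-1}).$$

*(d) If stage $k<r$ is simple and $h\ge N^{1-p}$, then $(\hat\tau_k-\tau_k)/\rho_k\Rightarrow\mathcal N(0,\varsigma_k^2)$.*

For every $h$ allowed by (4), the errors of $\hat\beta_k$ and $\hat\tau_k$ are $O_{\mathbb P}(h^{-1}N^{-p/4})$ and $O_{\mathbb P}(h^{-1}N^{-1/4}\sqrt{\log N})$, respectively. The last estimate in (c) removes the logarithm from the earlier bound using the loss alone.

A *first-order monitor* is a stopping time $\hat T$ for the filtration generated by $G_1,G_2,\dots$ and an independent random seed. It knows $X_0$ and all parameters, so it sees every iterate and every loss value. In the next theorem it may also know the list of candidate frames. Under $\mathbb P_{V'}$, both the data and the latent times are defined by the frame $V'$.

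**Theorem 3.2 (Lower bounds).** *In the setting of Section 2, let the raw noise be Gaussian and let $k\le r_*$.*

*(a) If $hN=O(1)$, there are $c>0$ and orthonormal frames $V'$ with $\|V'-V\|=O(\sqrt{h/N})$ such that every first-order monitor satisfies*

$$\liminf_N\ \max_{\tilde V\in\{V,V'\}}\mathbb P_{\tilde V}\big(|\hat T-\beta_k|>(hN)^{-1/2}\big)\ge c.$$

*(b) If stage $k<r$ is simple, there are orthonormal frames $V^x$, with $\|V^x-V\|=o(\sqrt{h/N})$ for each $x\in\mathbb R$, such that every first-order monitor and every $a>0$ satisfy*

$$\sup_{I\subset\mathbb R\text{ finite}}\ \liminf_N\ \max_{x\in I}\ \mathbb P_{V^x}\big(|\hat T-\tau_k|>a\rho_k\big)\ge\mathbb P\big(|\mathcal N(0,\varsigma_k^2)|>a\big).$$

All these frames have the same limit $y$, so Theorem 3.1 applies to each of them. For $h\ge N^{1-p}$, Algorithm 1 therefore has the optimal rate, and Algorithm 2 attains equality in (b). Exact reporting of $\beta_k$ is possible precisely when $hN\to\infty$, which under (4) requires $p=3$.

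**Corollary 3.3 (Uniformity and Haar initialization).** *Theorem 3.1 holds uniformly over $\sqrt NM_0\in\mathcal K$, with the labels computed from $\sqrt NM_0$, for every compact set $\mathcal K$ of generic matrices. For (d), stage $k$ must be simple on $\mathcal K$. All four parts hold for Haar-distributed $X_0$, with (d) understood conditionally on $X_0$, in probability.*

*Proof.* The greedy pairs are locally constant on the open set of generic matrices. A sequence violating uniformity would have a subsequence with $\sqrt NM_0\to y\in\mathcal K$, contradicting Theorem 3.1. Under Haar initialization, $\sqrt NM_0$ converges in law to a matrix of independent standard normal variables. Generic matrices with simple stages form an open set of full measure. Its compact subsets thus carry limiting probability arbitrarily close to one. ∎

The initialization set of Anonymous (2026) lies in one compact set of generic matrices, and its step sizes satisfy (4).

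## 4 CONCLUSION

The quantities computed by SGD determine its stage times to a polynomially small fraction of the transition width, and sometimes to the exact step. For recovery times, the loss terms achieve the same rate as the entire gradient history. For intermediate certified times, a plain gradient average is efficient.

Several questions remain. Our bounds do not match for $h\ll N^{1-p}$, and we have not found the optimal constant for $\beta_k$. The lower bounds do not cover monitors that read Hessians or whole tensors. The rank is fixed, and for odd $p$ we time only the $r_*$ stages that occur on the scale $S$. All results are asymptotic, and we report no simulations.

## REFERENCES

Anonymous. Observable clocks for sequential recovery in tensor PCA. Submission to ICLR 2027, 2026.

L. Aolaritei, L. Lévy, F. Bach, and M. I. Jordan. Beyond optimal rates in stochastic optimization: Trajectory-adaptive stopping rules. arXiv:2608.25551, 2026.

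G. Ben Arous, R. Gheissari, and A. Jagannath. Online stochastic gradient descent on non-convex losses from high-dimensional inference. *JMLR*, 22(106), 2021.

G. Ben Arous, R. Gheissari, and A. Jagannath. High-dimensional limit theorems for SGD: Effective dynamics and critical scaling. arXiv:2206.04030, 2022.

G. Ben Arous, C. Gerbelot, and V. Piccolo. Permutation recovery of spikes in noisy high-dimensional tensor estimation. arXiv:2412.14650, 2024.

G. Ben Arous, C. Gerbelot, and V. Piccolo. Stochastic gradient descent in high dimensions for multi-spiked tensor PCA. *Comm. Pure Appl. Math.*, 79(10), 2026.

M. V. Burnashev and A. Tchamkerten. Tracking a random walk first-passage time through noisy observations. *Ann. Appl. Probab.*, 22(5), 2012.

P. Hall and C. C. Heyde. *Martingale Limit Theory and Its Application*. Academic Press, 1980.

T. Jahn, L. Pillaud-Vivien, and A. Schertzer. Minimax-optimal early stopping for SGD via the discrepancy principle. arXiv:2609.11273, 2026.

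A. Montanari and E. Richard. A statistical model for tensor PCA. *NeurIPS*, 2014.

U. Niesen and A. Tchamkerten. Tracking stopping times through noisy observations. *IEEE Trans. Inform. Theory*, 55(1), 2009.

Y. Ren, E. Nichani, D. Wu, and J. D. Lee. Emergence and scaling laws in SGD learning of shallow neural networks. arXiv:2504.19983, 2025.

M. Rudelson and R. Vershynin. Hanson–Wright inequality and sub-Gaussian concentration. *Electron. Commun. Probab.*, 18, 2013.

A. W. van der Vaart and J. A. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.

Y. Wu and K. Zhou. Sharp analysis of power iteration for tensor PCA. *JMLR*, 25(195), 2024.

## A THE TRAJECTORY OF SEQUENTIAL RECOVERY

This appendix proves the trajectory estimates that the clocks need. We do not claim sequential recovery itself as new. The stage induction follows Ben Arous et al. (2026). The monomial count and the weighted norm are adapted from Anonymous (2026, Lemmas B.6–B.7).

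**Conventions for all appendices.** Relabel rows and columns separately so that $(i_k,j_k)=(k,k)$. Write $\mu_a$ for the relabeled spike strengths, $\lambda_b$ for the relabeled column weights, $L_{ab}=\mu_a\lambda_b$ and $L_a=L_{aa}$. For even $p$, change the signs of the spikes so that $y_{kk}>0$; the data are unchanged. Put $q_a=M_{aa}$ for every $a$, and

$$Q=\lfloor\bar TS\rfloor,\qquad \epsilon=\sqrt{h/N},\qquad \bar\epsilon=\epsilon+N^{-p/2}=h\Delta_N,\qquad \phi=\epsilon\log N,\qquad \omega=N^{-1/2}\log N.$$

For large $N$,

$$h\le N^{-1/2},\qquad \epsilon=\sqrt\kappa\,N^{-p/4},\qquad h\omega=\sqrt h\,\phi,\qquad \bar\epsilon/\chi_N=O(N^{-1/4}\sqrt{\log N}). \tag{11}$$

A superscript $+$ denotes the next step. The symbols $O$ and $o$ denote pathwise bounds, uniform on the event $\mathcal E$ below. Stopping times are capped at $Q$ in martingale arguments. Call $M$ *nearly diagonal* if its off-diagonal entries and the negative parts of its diagonal entries are $O(N^{-1/2})$.

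### A.1 Noise and the polar step

Let $Z_t$, with columns $z_{j,t}$, be the noise part of $G_t$. Put $\xi_t=hp\,V^\top\Pi_{X_{t-1}}(Z_t\Lambda)$.

**Lemma A.1 (Noise bounds).** *Given the past, the columns of $Z_t$ are centered and uncorrelated, with covariances*

$$\Gamma_j=\frac{\nu^2}{pN}\big(I+(p-1)x_jx_j^\top\big),\qquad x_j=x_{j,t-1}. \tag{12}$$

*Unit linear functionals of $Z_t$ have conditional sub-Gaussian norm $O(N^{-1/2})$. There is an event $\mathcal E$ with $\mathbb P(\mathcal E)\to1$ on which, for all $0\le s<t\le Q$,*

$$\big\|Z_t^\top Z_t-\tfrac{\nu^2}pI\big\|+\|X_{t-1}^\top Z_t\|+\|V^\top Z_t\|=O(\omega), \tag{13}$$

$$\Big\|\sum_{s<t'\le t}\xi_{t'}\Big\|\le\min\Big\{\phi\sqrt{h(t-s)},\ \kappa^{1/4}N^{-1/2}\Big\}. \tag{14}$$

*Proof.* The variable $\sqrt N\langle z_j,u\rangle$ is the inner product of the raw tensor with $\operatorname{Sym}(u\otimes x_j^{\otimes(p-1)})$. The coefficient tensors for $(j,u)$ and $(l,u')$ have inner product

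$$\tfrac1p\langle u,u'\rangle\langle x_j,x_l\rangle^{p-1}+\tfrac{p-1}p\langle u,x_l\rangle\langle u',x_j\rangle\langle x_j,x_l\rangle^{p-2}.$$

This gives (12) and the absence of correlation. It also shows that the linear map from the raw tensor to $\sqrt NZ_t$ has norm at most one, which gives the sub-Gaussian bound.

Each $N\langle z_j,z_l\rangle$ is a quadratic form in the raw entries, whose matrix $A$ has $\|A\|\le1$ and $\|A\|_F^2\le N$. By the Hanson–Wright inequality (Rudelson & Vershynin, 2013), it deviates from its mean by more than $x$ with probability at most $2\exp(-c\min\{x^2/\|A\|_F^2,\,x/\|A\|\})$. Take $x=\sqrt N\log N$.

Together with sub-Gaussian tails and Azuma's inequality, this shows that (13) and the first bound in (14) fail with probability $O(e^{-c\log^2N})$ for each $s,t$. A union bound applies because $Q$ is polynomial in $N$. The second bound in (14) follows from Doob's inequality, since the total variance is $O(h^2Q/N)=O(\kappa/N)$. ∎

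Define

$$F_{ab}=L_{ab}M_{ab}^{p-1},\qquad \Sigma=\operatorname{Sym}(M^\top F),\qquad P=p(VF-X\Sigma),\qquad D=V^\top P=p(F-M\Sigma).$$

Then $\Xi=hP+hp\Pi_X(Z\Lambda)$, and (13) gives $\Xi^\top\Xi=h^2(P^\top P+p\nu^2\Lambda^2+O(\omega))$. The matrix $P^\top P$ is a polynomial in $M$. At diagonal $M$ it equals $\operatorname{diag}(p^2L_b^2q_b^{2p-2}(1-q_b^2))$. Let $\gamma_b$ be $\gamma(q_b)$ from (9), with the weights of pair $(b,b)$. At a nearly diagonal state,

$$X^+=\big(X+hP+hp\Pi_X(Z\Lambda)\big)\big(\operatorname{diag}(\gamma_b)+O(h^2\omega)\big). \tag{15}$$

Row $a$ of $M+hD+\xi$ has norm $O(|q_a|+N^{-1/2})$, and $\xi=O(h\omega)$. Hence

$$M_{ab}^+=\gamma_b(M_{ab}+hD_{ab})+\xi_{ab}+O\big(h^2\omega(|q_a|+N^{-1/2})\big). \tag{16}$$

In particular,

$$M_{ab}^+=M_{ab}+hD_{ab}+\xi_{ab}+O\big(h^2(|M_{ab}|+N^{-1/2}+\omega|q_a|)\big). \tag{17}$$

### A.2 Drift and contraction

When stage $k$ is fixed, abbreviate

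$$q=q_k,\qquad \mu=\mu_k,\qquad L=L_k,\qquad \chi=\chi_k,\qquad R=\sum_{b>k}M_{kb}^2,\qquad \zeta=\max_{b>k}|M_{kb}|.$$

**Lemma A.2 (Drift expansions).** *Let $M$ be nearly diagonal.*

*(i) $D_{aa}=pL_aq_a^{p-1}(1-q_a^2)+O(N^{-1})$.*

*(ii) If $a\ne b$ and $\min(a,b)\le k$, then*

$$D_{ab}=-p\big(\tfrac12L_aq_a^p+L_bq_b^p\big)M_{ab}-\tfrac p2L_bq_aq_b^{p-1}M_{ba}+O(N^{-1/2}W_k).$$

*(iii) Suppose also that $q_a=O(N^{-1/2})$ for $a>k$. For $a,b>k$, up to errors $O(N^{-p/2}+W_{k-1}^2)$,*

$$\begin{aligned}D_{kk}&=pLq^{p-1}(1-q^2-R/2),\\ D_{kb}&=-\tfrac p2Lq^pM_{kb}+pL_{kb}(1-q^2/2)M_{kb}^{p-1},\\ D_{ak}&=-pLq^pM_{ak}+pL_{ak}M_{ak}^{p-1}+O(|q|^{p-1}N^{-1/2}\zeta),\\ D_{ab}&=pL_{ab}M_{ab}^{p-1}+O(|q|^{p-1}/N).\end{aligned}$$

*Proof.* Expand

$$(M\Sigma)_{ab}=\frac12\sum_{i,j}M_{aj}M_{ij}M_{ib}\big(L_{ib}M_{ib}^d+L_{ij}M_{ij}^d\big).$$

The three entries in a monomial link the indices in the chain $a,j,i,b$. If $a=b$, the chain is either constant or has at least two off-diagonal links. This gives (i).

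If $a\ne b$, some off-diagonal link contains $a$ and some contains $b$. One factor is therefore bounded by $W_k$. The monomials with exactly one off-diagonal factor, counted with multiplicity, come from $(j,i)=(b,b),(a,b),(a,a)$. They give the linear terms in (ii). All other terms, including $F_{ab}$, are $O(N^{-1/2}W_k)$.

For (iii), take $a,b\ge k$. If $i<k$ or $j<k$, two links are bounded by $W_{k-1}$. Otherwise every factor except $q$ is $O(N^{-1/2})$. A monomial has degree $p+1$, so it is $O(N^{-p/2})$ unless $q$ occurs at least twice. The terms in which it does sum to

$$\tfrac12Lq^{p-1}\Big(M_{ak}M_{kb}+\mathbf 1_{b=k}\sum_{j\ge k}M_{aj}M_{kj}\Big)+\tfrac12\mathbf 1_{a=k<b}\,q^2L_{kb}M_{kb}^{p-1}.$$

Subtracting this from $F_{ab}$ and multiplying by $p$ gives the four formulas. ∎

**Lemma A.3 (Stable recursions).** *In a fixed normed space, let $e_{n+1}=A_ne_n+\xi_{n+1}+O(hB)$. Suppose that $\|A_n\|\le1-ch$, that $\|A_n-I\|=O(h)$, and that the $\xi_n$ obey (14) up to a constant. Then $e_n=A_{n-1}\cdots A_0e_0+O(B+\phi)$.*

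*Proof.* Put $\Phi_m=A_{n-1}\cdots A_m$, with $\Phi_n=I$. The terms $O(hB)$ contribute $O(B)$. Summation by parts gives

$$\sum_{m=1}^n\Phi_m\xi_m=\Phi_1\sum_{l=1}^n\xi_l+\sum_{m=1}^{n-1}(\Phi_{m+1}-\Phi_m)\sum_{l=m+1}^n\xi_l.$$

Here $\|\Phi_1\|=O(e^{-chn})$ and $\|\Phi_{m+1}-\Phi_m\|=O(he^{-ch(n-m)})$. By (14), the right side is $O(\phi)$. ∎

**Lemma A.4 (Recovered block).** *Suppose that on $[s,t)$ the matrix $M$ is nearly diagonal and $q_a\ge1/4$ for $a\le k$. There are $C_0,c>0$, depending only on $p$ and the weights, such that for $a\le k$*

$$W_k(t)\le C_0W_k(s)e^{-ch(t-s)}+O(\phi),\qquad 1-q_a(t)\le(1-q_a(s))e^{-ch(t-s)}+O(N^{-1/2}).$$

*Proof.* Give each pair $(M_{ab},M_{ba})$ with $a\le k$ and $a<b$ the norm $L_a^{1/p}|M_{ab}|+L_b^{1/p}|M_{ba}|$, and take the maximum over pairs. In Lemma A.2(ii), negative diagonal entries can be replaced by zero within the stated error.

Put $x=L_a^{1/p}q_a$ and $x'=L_b^{1/p}\max(q_b,0)$. One step of the linear part multiplies the contribution of $|M_{ab}|$ to the norm by at most

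$$1-hp\big(\tfrac12x^p+x'^p-\tfrac12x^{p-1}x'\big)\le1-\tfrac h2(x^p+x'^p),$$

by Young's inequality. The same bound holds for $|M_{ba}|$ by symmetry.

Along a given path, the remainder $O(hN^{-1/2}W_k)$ can be written as a linear map of norm $O(hN^{-1/2})$ applied to the vector of pairs. Lemma A.3 and (17), with $B=h\omega\le\phi$, give the first bound.

For the second, apply Lemma A.3 to

$$1-q_a^+=\big(1-hpL_aq_a^{p-1}(1+q_a)\big)(1-q_a)-\xi_{aa}+O(hN^{-1/2}).\qquad ∎$$

### A.3 Stage induction

Let $s_0=0$ and $s_k=\min\{t:q_k(t)\ge1/2\}$. Define $\pi_k(t)=\prod_{t'<t}\big(1-\frac p2hL_kq_k(t')^p\big)$.

**Proposition A.5 (Trajectory).** *On $\mathcal E$, throughout $[0,Q]$, the matrix $M$ is nearly diagonal and $q_a=O(N^{-1/2})$ for $a>r_*$. For $k\le r_*$:*

*(a) $s_k/S\to T_k$ and $h\sum_{t<s_k}|q_k|^{p-1}=O(1)$. For each fixed $s<T_k$, $q_k=O(N^{-1/2})$ up to time $sS$.*

*(b) For $s_k\le t\le Q$, $W_k(t)=O(N^{-1/2}e^{-ch(t-s_k)}+\phi)$ and $1-q_k(t)\le\frac12e^{-ch(t-s_k)}+O(N^{-1/2})$.*

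*(c) Uniformly in $t\le s_k$ and $b>k$, $\pi_k(t)\asymp1$ and $\sqrt NM_{kb}(t)=\pi_k(t)\,y_{kb}(t/S)+o(1)$.*

*Proof.* Write $\tilde M=\sqrt NM$. We induct on $k$, carrying the additional claim that $\tilde M_{ab}(t)=y_{ab}(t/S)+o(1)$ for $a,b>k$ and $t\le s_k$. It is true for $k=0$. Assume all claims up to time $s_{k-1}$, where $k\le r_*$.

*The stop.* Call $(a,b)$ a competitor if $a,b\ge k$ and $(a,b)\ne(k,k)$. By the greedy choice, its function $y_{ab}(\cdot)$ is smooth on a neighborhood of $[0,T_k]$. Choose $K$ so that $K-1$ bounds the moduli of all these functions on $[0,T_k]$, and also bounds $C_0\sqrt NW_{k-1}(s_{k-1})$. Let $t^*$ be the first time $t\ge s_{k-1}$ at which one of the following occurs:

- an off-diagonal entry, or some $q_a$ with $a>k$, exceeds $KN^{-1/2}$ in modulus;
- some $q_a$ with $a<k$ falls below $1/4$;
- $q\notin(0,1/2)$, or $t=Q$.

The estimates below use only states before $t^*$, so they hold through $t^*$. By Lemma A.4, no entry in the first $k-1$ rows or columns causes the stop. Moreover,

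$$h\sum_{s_{k-1}\le t<t^*}\big(N^{-p/2}+W_{k-1}^2+hN^{-1/2}\big)=O\big(N^{-1}+N^{d/2}\phi^2+\kappa N^{-1/2}\big)=o(N^{-1/2}). \tag{18}$$

*The recursions.* For the leader, use $h^2q\le h^2N^{-1/2}+h\kappa q^{p-1}$ in (17). Lemma A.2(iii), (14) and (18) give, for $s_{k-1}\le t_0\le t\le t^*$,

$$q(t)=q(t_0)+hpL\sum_{t_0\le t'<t}q^{p-1}\big(1-q^2+o(1)\big)+o(N^{-1/2}). \tag{19}$$

Thus $q$ stays positive and $h\sum_{t<t^*}|q|^{p-1}=O(1)$.

For competitors, use $\omega q\le N^{-1/2}(1+q^{p-1}\log^{p-1}N)$ in (17). The total retraction error is then $O(N^{-1/2}(\kappa+h\log^{p-1}N))$. Consequently

$$\tilde M_{ab}^+=(1-h\vartheta_{ab}q^p)\tilde M_{ab}+\frac{pL_{ab}}S\big(1-\tfrac12\mathbf 1_{a=k}q^2\big)\tilde M_{ab}^{p-1}+e_{ab}, \tag{20}$$

where all partial sums of $e_{ab}$ are $o(1)$. Here $\vartheta_{ab}$ equals $pL/2$ if $a=k$, equals $pL$ if $b=k$, and is zero otherwise.

*The plateau.* Fix a small $\eta>0$ and put $t_0=\lfloor(T_k-\eta)S\rfloor$. While $\sqrt Nq$ is bounded, (19) and (20) are Euler schemes of mesh $1/S$ for (5), with cumulative perturbations $o(1)$. Apply Gronwall's inequality up to the first time the error exceeds one. It gives $t^*>t_0$ and $\tilde M_{ab}(t)=y_{ab}(t/S)+o(1)$ for all $a,b\ge k$ and $t\le t_0$. In particular,

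$$\pi_k(t_0)\to1,\qquad q(t_0)^d=(1+o(1))\frac{N^{-d/2}}{pdL\eta}.$$

*The escape.* For $t\ge t_0$, let $\tilde q(t)$ be the right side of (19) without its last term. It is increasing, and $q/\tilde q\to1$ uniformly. Hence $\tilde q^+\ge\tilde q+\frac12hpL\tilde q^{p-1}$. Doubling from level $x$ takes at most $1+2/(hpLx^d)$ steps. Summing over dyadic levels,

$$t^*-t_0\le O(\log N)+\frac4{hpLq(t_0)^d}\le5d\eta S.$$

Now solve (20) from $t_0$. The products of the factors $1-h\vartheta_{ab}q^p$ are monotone and lie in $[0,1]$, so summation by parts controls the terms $e_{ab}$. We obtain

$$\tilde M_{ab}(t)=\tilde M_{ab}(t_0)\prod_{t_0\le t'<t}(1-h\vartheta_{ab}q^p)+O(\eta)+o(1),$$

with the constant in $O(\eta)$ independent of $\eta$. For small $\eta$, no competitor reaches $K$, and $t^*<Q$. Therefore $t^*=s_k$. Letting $\eta\to0$ after $N\to\infty$ proves (a), (c) and the additional claim.

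*After the last stage.* Any remaining $y_{ab}^d$ with $a,b>r_*$ is negative, so $y_{ab}(\cdot)$ is bounded on $[0,\infty)$. Use the same stop without a leader, bounding all remaining entries by $KN^{-1/2}$. The plateau argument then runs up to $Q$. Finally, Lemma A.4 gives (b) on all of $[s_k,Q]$. ∎

### A.4 The transition window

Let $f(m)=pLm^{p-1}(1-m^2)$. Suppose $q(t_0)\to a\in(0,1)$, and let $\varphi_a$ solve $\dot\varphi=f(\varphi)$ from $a$. Lemma A.2(i), (14), (17) and Gronwall's inequality give, for each fixed $C$,

$$\max_{n\le C/h}|q(t_0+n)-\varphi_a(hn)|\to0. \tag{21}$$

Thus $q$ first crosses any fixed level in $(0,1)$ within $O(1/h)$ steps of $s_k$.

The *transition window* consists of the times with $|t-s_k|\le C h^{-1}\log N$, for a fixed large $C$. Its length is $o(S)$. By Proposition A.5, in this window $W_{k-1}=O(\phi)$, $q_a\to1$ for $a<k$, and $q_a=O(N^{-1/2})$ for $a>k$. Put

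$$B=N^{-p/2}+\phi^2+h\omega=N^{-p/2}+o(\epsilon).$$

In the window, (16) and Lemma A.2(iii) give, for $b>k$,

$$q^+=\psi(q,R)_1+\xi_{kk}+O(hB), \tag{22}$$

$$M_{kb}^+=\big(1-\tfrac p2hLq^p+O(hN^{-d/2})\big)M_{kb}+\xi_{kb}+O(hB), \tag{23}$$

$$M_{bk}^+=\big(1-phLq^p+O(hN^{-d/2})\big)M_{bk}+\xi_{bk}+O(hB+hN^{-1/2}\zeta). \tag{24}$$

Squaring (23) and summing over $b$ yields

$$R^+=\psi(q,R)_2+2\sum_{b>k}M_{kb}\xi_{kb}+O(hB). \tag{25}$$

**Role of the window recursions.** Equations (22) and (25) reduce the transition to the two-dimensional template and drive the loss clock. Equations (23) and (24) determine the certified time.

## B THE LOSS CLOCK

**Order and strengths.** On $\mathcal E$, for every column $b$ and every $t\le Q$,

$$U_{b,t}=\mu_bq_b(t-1)^p+\langle z_{b,t},x_{b,t-1}\rangle+O(N^{-p/2}), \tag{26}$$

and the middle term is $O(\omega)$. Columns $b>r_*$ therefore do not reach $\theta$ by time $Q$.

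For column $k\le r_*$, steps of $q$ are $O(h)$. Hence $\mu q(\sigma')^p=\theta+O(\omega)$ and $\mu q(\sigma)^p=2\theta+O(\omega)$. The substitution $u=\mu m^p$ turns $\int dm/f(m)$ into (8), so (21) gives $h(\sigma-\sigma')\to\mathcal T_k(\mu;\theta,2\theta)$. By strict monotonicity, $\hat\mu=\mu$ for large $N$.

Also $q(\sigma+2n_0)\to(3\theta/\mu)^{1/p}<\alpha$, so the fit ends before $\beta_k$. All these times are $s_k+O(1/h)$.

**The path follows the template.** Put $w_t=(q(t),R(t))$. The martingale increments in (22) and (25) have conditional variance $O(h^2/N)$. By Doob's inequality, their partial sums over the $C/h$ steps after $\sigma$ are $O_{\mathbb P}(\epsilon)$. The map $\psi-\mathrm{id}$ is $O(h)$-Lipschitz on bounded sets. Gronwall's inequality gives

$$\max_{n\le C/h}|w_{\sigma+n}-\psi^n(w_\sigma)|=O_{\mathbb P}(\bar\epsilon). \tag{27}$$

**Two block sums identify the state.** Let $a_0=(2\theta/\mu)^{1/p}$. The point $w_\sigma=(a_0,0)+O(\omega)$ lies in the search disk. Define

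$$\mathcal B_N(w)=\Big(h\sum_{n=ln_0}^{(l+1)n_0-1}\mu\,\bar q_n(w)^p\Big)_{l=0,1}.$$

By (26) and (27), the two observed block sums equal $\mathcal B_N(w_\sigma)+O_{\mathbb P}(\bar\epsilon)$.

Up to an error $O(h^2)$ in $C^1$, the map $\psi$ is the Euler step for

$$\dot q=f(q)-\tfrac12pLq^{p-1}R,\qquad \dot R=-pLq^pR.$$

Hence $\mathcal B_N$ converges in $C^1$ near $(a_0,0)$. Its limit consists of the integrals of $\mu q(s)^p$ over two consecutive intervals of positive length. At $(a_0,0)$, with $\varphi=\varphi_{a_0}$, the variational equations give

$$\frac{\partial q(s)}{\partial q(0)}=\frac{f(\varphi(s))}{f(a_0)},\qquad \frac{\partial q(s)}{\partial R(0)}=-f(\varphi(s))\int_0^s\frac{\exp\big(-pL\int_0^{s'}\varphi^p\big)}{2(1-\varphi(s')^2)}\,ds'.$$

The first derivative is positive, and the ratio of the second to the first is strictly decreasing in $s$. In each row of the limiting Jacobian, the ratio of the two entries is a weighted average of this function over the corresponding interval. The two ratios therefore differ, and the Jacobian is invertible.

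It follows that $|\mathcal B_N(w)-\mathcal B_N(w')|\ge c|w-w'|$ on the shrinking search disk. Since $\hat w$ fits at least as well as $w_\sigma$, we get $\hat w-w_\sigma=O_{\mathbb P}(\bar\epsilon)$. With (27),

$$\max_{n\le C/h}|\bar q_n(\hat w)-q(\sigma+n)|=O_{\mathbb P}(\bar\epsilon). \tag{28}$$

On this interval the template increases by at least $ch$ per step. Thus $|\hat\beta_k-\beta_k|\le1+O_{\mathbb P}(\Delta_N)$. In particular $\hat\beta_k/S\to T_k$, which proves the assertion about reports in Theorem 3.1(a). It also proves (b) whenever $\Delta_N$ is bounded below. After passing to subsequences, only the case $hN\to\infty$ remains.

**The exact step.** Now $\epsilon=o(h)$ and $B+N^{-1}=o(\epsilon)$. If $\hat\beta_k\ne\beta_k$, then at the earlier of the two times $\alpha$ lies between $q$ and its template. By (28), it suffices to show that for every fixed $K$,

$$\mathbb P\big(|q(t)-\alpha|\le K\epsilon\text{ for some }t\le\beta_k\big)\to0. \tag{29}$$

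Fix $a\in(0,\alpha)$ and let $t_0$ be the first time that $q\ge a$. Put $\psi_0(m)=\psi(m,0)_1$ and $m_n=\psi_0^n(q(t_0))$. Since $R=O(1/N)$, equation (22) reads $q^+=\psi_0(q)+\xi_{kk}+o(h\epsilon)$. As in (27), $q(t_0+n)-m_n=O_{\mathbb P}(\epsilon)$ uniformly over $n\le C/h$.

Take $C$ with $\varphi_a(C)>\alpha$, and let $n_1\le C/h$ minimize $|m_n-\alpha|$. This index is determined at time $t_0$. The points $m_n$ are at least $ch\gg\epsilon$ apart. With probability tending to one, only $t=t_0+n_1$ can therefore realize the event in (29). Linearizing the recursion gives

$$q(t_0+n_1)-m_{n_1}=\sum_{n=1}^{n_1}\Big(\prod_{l=n}^{n_1-1}\psi_0'(m_l)\Big)\xi_{kk}(t_0+n)+o_{\mathbb P}(\epsilon).$$

The products are determined at $t_0$, and they equal $f(\alpha)/f(m_n)+o(1)$. Since $\Pi_X(v_ke_k^\top)=(v_k-qx_k)e_k^\top+O(N^{-1/2})$, formula (12) shows that $\xi_{kk}$ has conditional variance

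$$\frac{h^2}N\big(p\nu^2\lambda_k^2(1-q^2)+o(1)\big).$$

Its conditional fourth moment is $O(h^4/N^2)$.

We use the martingale central limit theorem (Hall & Heyde, 1980, Corollary 3.1): a martingale array is asymptotically $\mathcal N(0,v)$ if its conditional variances sum to $v+o_{\mathbb P}(1)$ and the conditional Lindeberg condition holds. Applied conditionally on the past at $t_0$, it shows that the sum above, divided by $\epsilon$, is asymptotically $\mathcal N(0,v(a))$, where

$$v(a)=p\nu^2\lambda_k^2f(\alpha)^2\int_a^\alpha\frac{1-m^2}{f(m)^3}\,dm.$$

The upper limit of the probability in (29) is thus at most $2K/\sqrt{2\pi v(a)}$. Since $v(a)\to\infty$ as $a\to0$, (29) follows. This proves Theorem 3.1(b). ∎

**Unknown noise level.** By (13), $p\|g_{1,1}\|^2=\nu^2+O(\omega)$. Substituting this estimate in (9) changes $\psi$ by $O(h^2\omega)=O(hB)$. The proof is unaffected, so $\nu$ need not be known.

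## C THE CERTIFICATION CLOCK

If $k=r$, then $W_r=W_{r-1}=O(\phi)=o(\chi)$ in the transition window, and $q_a\to1$ there for $a<r$. Hence $\tau_r=\beta_r$ on $\mathcal E$. From now on let $k<r$, and write

$$\tau=\tau_k,\qquad n_*=\Big\lfloor\frac{2\ell}{pLh}\Big\rfloor,\qquad \epsilon_*=\frac\epsilon{\sqrt\ell}=\chi h\rho_k.$$

### C.1 The latent crossing

**Lemma C.1 (Certification is a nearly linear crossing).** *On $\mathcal E$, $\tau$ is the first time that $\zeta\le\chi$, and $\tau=s_k+n_*+O(1/h)$. Within $O(1/h)$ steps of $\tau$, all entries counted in $W_k$ but not in $\zeta$ are $o(\chi)$. If $t\le\tau$ and $\zeta(t)\le(1+o(1))\chi$, then $\tau-t=o(1/h)$. Uniformly over any range $|t-\tau|=o(1/h)$,*

$$\zeta(t)=\chi-\big(\tfrac p2L+o(1)\big)\chi h(t-\tau)+o(\epsilon_*). \tag{30}$$

*Proof.* By Proposition A.5(c), $\zeta\asymp N^{-1/2}\gg\chi$ up to time $s_k$. Let $t=s_k+n$ with $0\le n\le3n_*$. On this interval, Proposition A.5(b) gives $h\sum(1-q^p)=O(1)$, so $\pi_k(t)\asymp e^{-pLhn/2}$.

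By (11), $B+\phi=o(\chi)$. Lemma A.3 applied to (23) gives

$$M_{kb}(t)=N^{-1/2}\pi_k(t)\big(y_{kb}(T_k)+o(1)\big)+o(\chi),\qquad b>k. \tag{31}$$

Here $y_{kb}(T_k)\ne0$ and $N^{-1/2}e^{-\ell}=\chi_N$. Thus $\zeta$ first reaches $\chi$ at $n=n_*+O(1/h)$.

Next solve (24). Sum the decaying forcing $O(hN^{-1}e^{-pLhn/2})$ directly, and treat the rest by Lemma A.3. This gives

$$|M_{bk}(t)|=O\big(N^{-1/2}e^{-pLhn}+N^{-1}e^{-pLhn/2}\big)+o(\chi).$$

For $n\ge n_*-O(1/h)$ the right side is $o(\chi)$, since $\ell\to\infty$. At those times also $W_{k-1}=o(\chi)$ and $q_a\to1$ for $a\le k$. The first crossing of $\zeta$ is therefore $\tau$. The assertion about $t\le\tau$ follows from (31) and $\pi_k(t)/\pi_k(\tau)\ge e^{ch(\tau-t)}$.

For $|t-\tau|=o(1/h)$, (31) gives $M_{kb}(t)=(1+o(1))M_{kb}(\tau)$, with $|M_{kb}(\tau)|\asymp\chi$. Sum (23) between $t$ and $\tau$. By (14) and (11), the noise contributes at most

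$$\phi\sqrt{h|t-\tau|}\le\frac{\chi h|t-\tau|}{\log N}+\frac{\phi^2\log N}\chi=o(\chi h|t-\tau|)+o(\epsilon_*).$$

A single step changes $\zeta$ by $O(h\omega)=o(\epsilon_*)$, so $\zeta(\tau)=\chi+o(\epsilon_*)$. Taking the maximum over $b$ proves (30). ∎

**Role of Lemma C.1.** It gives $\tau_k/S\to T_k$ and the loss-only estimate in Theorem 3.1(c). Equation (30) converts an error of size $\epsilon_*$ in $\zeta$ into an error of order $\rho_k$ in time. Both the upper and the lower bound use this conversion.

### C.2 The gradient average

In this subsection, $n$ counts steps after the stopping time $\hat\beta_k$. We work on the event, of probability tending to one, that $\mathcal E$ holds, the reports are correct, and $\hat\beta_k=s_k+O(1/h)$. For $b>k$, define the martingale

$$J^0_{b,n}=\sum_{m=1}^n\langle z_{k,\hat\beta_k+m},\,x_{b,\hat\beta_k+m-1}\rangle.$$

By (12), each increment has conditional variance exactly $\nu^2/(pN)$.

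**Lemma C.2 (Linearization).** *Uniformly over $n_*/2\le n\le2n_*$, with $t=\hat\beta_k+n$,*

$$\frac{\langle H_t,x_{b,t}\rangle}{\|H_t\|}=M_{kb}(t)+\frac{J^0_{b,n}}{\mu n}+o_{\mathbb P}\big(\bar\epsilon/\sqrt\ell\big).$$

*Proof.* Write $H_t=\sum_iA_{i,n}v_i+E_n$, where $E_n$ is the sum of the $n$ noise vectors $z_k$. Proposition A.5(b) gives $A_{k,n}=(1+o(1))\mu n$ and $h\sum W_k=O(N^{-1/2})$, the sum running over these steps. For $i\ne k$, it follows that

$$A_{i,n}=O\Big(N^{-d/2}\sum W_k\Big)=O\big(N^{-(p-1)/2}/h\big).$$

Also $\mathbb E\|E_n\|^2=O(n)$, so $\max_{n\le2n_*}\|E_n\|=O_{\mathbb P}(\sqrt{n_*})$ by Doob's inequality.

The column $x_b$ depends on the same noise as $E_n$, so we follow $J_n=\langle E_n,x_{b,\hat\beta_k+n}\rangle$ step by step. By (13), the fresh vector $z_k$ has inner product $O(\omega)$ with the $b$th columns of $P$ and of $\Pi_X(Z\Lambda)$. Thus (15) gives

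$$J_{n+1}=\gamma_bJ_n+\langle z_k,x_b\rangle+hp\big\langle E_n,(\Pi_X(Z\Lambda))_b\big\rangle+O\big(h\omega+h\|E_n\|(\|P_b\|+h\omega)\big).$$

The second term sums to $J^0_{b,n}=O_{\mathbb P}(\sqrt{n_*/N})$. We bound the other contributions over $n\le2n_*$.

- The third term is a martingale increment. Its total variance is $O(h^2n_*^2/N)=O(\ell^2/N)$.
- The terms $O(h\omega)$ sum to $O(\ell\omega)$.
- The definitions of $P$ and $\Sigma$ give $\|P_b\|=O(W_k+N^{-(p-1)/2})$. Hence $\|P_b\|+h\omega=O(N^{-1/2}e^{-chn}+\phi+N^{-1})$. Since $\mathbb E\|E_n\|=O(\sqrt n)$, these terms sum to $O_{\mathbb P}\big((hN)^{-1/2}+\sqrt{n_*}\,\ell(\phi+N^{-1})\big)$.
- Replacing $\gamma_b$ by one costs $O(h^2n_*)\max|J_n|=o(1)\max|J_n|$.

Therefore $J_n=J^0_{b,n}+o_{\mathbb P}(\sqrt{n_*/N})$ uniformly.

Finally, $\langle H_t,x_{b,t}\rangle=A_{k,n}M_{kb}+J_n+O(N^{-p/2}/h)$, and

$$\|H_t\|=A_{k,n}\big(1+O_{\mathbb P}(n_*^{-1/2}+N^{-(p-1)/2}/\ell)\big).$$

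For $n\ge n_*/2$, (31) gives $M_{kb}=o(N^{-1/2})$. Since $(n_*N)^{-1/2}\asymp\epsilon_*$ and $\ell\to\infty$, division proves the lemma. ∎

**Proof of Theorem 3.1(c) and (d).** By Lemma C.2, $\hat\zeta-\zeta=O_{\mathbb P}(\bar\epsilon/\sqrt\ell)=o_{\mathbb P}(\chi)$ uniformly over $n_*/2\le n\le2n_*$. Algorithm 2 does not stop before this range. Lemma C.1 then excludes a stop earlier than $\tau-o_{\mathbb P}(1/h)$, and (30) gives

$$\hat\tau_k-\tau=O_{\mathbb P}\Big(\frac{\bar\epsilon}{h\chi\sqrt\ell}\Big).$$

This completes (c).

For (d), we have $\bar\epsilon\le2\epsilon$. Let $b$ be the maximizer in the definition of a simple stage. By (31), with probability tending to one, it attains both $\zeta(t)$ and $\hat\zeta(t)$ for $|t-\tau|\le1/h$. These times have $n=n_*+O(1/h)$, so Doob's inequality gives

$$J^0_{b,n}-J^0_{b,n_*}=O_{\mathbb P}\big((hN)^{-1/2}\big)=o_{\mathbb P}\big(\sqrt{n_*/N}\big).$$

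Uniformly at these times,

$$\hat\zeta(t)=\zeta(t)+\mathcal Z+o_{\mathbb P}(\epsilon_*),\qquad \mathcal Z=\operatorname{sgn}(y_{kb})\frac{J^0_{b,n_*}}{\mu n_*}.$$

The martingale central limit theorem gives $\mathcal Z/\epsilon_*\Rightarrow\mathcal N\big(0,\nu^2L/(2\mu^2)\big)$. Insert $\hat\zeta(\hat\tau_k)\le\chi<\hat\zeta(\hat\tau_k-1)$ into (30), and note that $\rho_k\to\infty$. We obtain

$$\frac{\hat\tau_k-\tau}{\rho_k}=\frac2{pL}\,\frac{\mathcal Z}{\epsilon_*}+o_{\mathbb P}(1).$$

The limiting variance is $2\nu^2/(p^2\mu^2L)=\varsigma_k^2$. ∎

## D LOWER BOUNDS FOR FIRST-ORDER MONITORS

We rotate one spike slightly toward or away from the initial position of a column. This moves the latent time while changing the law of the gradients very little.

### D.1 Columns remember their initial directions

**Lemma D.1.** *Let $u\perp\operatorname{span}V$ be a deterministic unit vector, and put $u_b(t)=\langle u,x_{b,t}\rangle$. With probability tending to one, uniformly over $b\ge k$ and $t\le s_k+C\ell/h$,*

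$$u_b(t)=u_b(0)\prod_{t'<t}\big(1-hpL_b|q_b(t')|^p\big)+o(1).$$

*The product tends to one if $b>k$. It is bounded away from zero if $b=k$ and $t\le s_k+C/h$.*

*Proof.* By (15),

$$u_b^+=(1-hp\Sigma_{bb})u_b-hp\sum_{a\ne b}u_a\Sigma_{ab}+\xi^u_b+O(h^2),\qquad \xi^u=hp\,u^\top\Pi_X(Z\Lambda). \tag{32}$$

As in Lemma A.1, $\xi^u$ obeys (14) with probability tending to one. We add this requirement to $\mathcal E$. Also $\Sigma_{bb}=L_b|q_b|^p+O(N^{-p/2})$ and $h^2Q=o(1)$. By summation by parts, it suffices to show $h\sum|u_a\Sigma_{ab}|=o(1)$ for each $a\ne b$.

Every monomial of $\Sigma_{ab}$ has degree $p$ in columns $a$ and $b$ of $M$, and contains an off-diagonal factor. Hence

$$|\Sigma_{ab}|=O\big(N^{-1/2}(|q_a|^{p-1}+|q_b|^{p-1})+N^{-p/2}\big).$$

By Proposition A.5(a), the times before $s_a$ contribute $O(\ell N^{-1/2})$. This covers the whole range if $a>k$.

Let $a\le k$ and $t\ge s_a$. Then $\Sigma_{aa}\ge c$, and $\Sigma_{aj}=O(W_a)$ for all $j\ne a$. After $h^{-1}\log^2N$ steps, $W_a=O(\phi)$. After as many further steps, Lemma A.3 applied to (32) for the index $a$ gives $u_a=O(\phi+h)$. These times therefore contribute

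$$O\big(N^{-1/2}\log^2N+N^{d/2}\phi(\phi+h)\big)=o(1).$$

The statements about the product follow from Proposition A.5(a). ∎

### D.2 The likelihood ratio

For $|\eta|=O(\epsilon)$, let $V(\eta)$ be $V$ with $v_k$ replaced by $v_k'=v_k\cos\eta+u\sin\eta$. This frame is orthonormal. It has the same limit $y$, because $\sqrt N\epsilon\to0$.

The iterates are functions of $X_0$ and the gradients. The latent times of any specified frame are therefore stopping times for the monitor's filtration.

Given the past, the gradients $g_{j,t}$ are independent Gaussian vectors whose covariances (12) do not depend on the frame. Changing $V$ to $V(\eta)$ shifts their means by

$$\delta_{j,t}=\mu\big(\langle v_k',x_j\rangle^{p-1}v_k'-\langle v_k,x_j\rangle^{p-1}v_k\big),\qquad x_j=x_{j,t-1}.$$

Up to a bounded stopping time $t_1$, the log-likelihood ratio is $\mathcal M-\mathcal I/2$, where

$$\mathcal M=\sum_{t\le t_1}\sum_j\langle\delta_{j,t},\Gamma_j^{-1}z_{j,t}\rangle,\qquad \mathcal I=\sum_{t\le t_1}\sum_j\langle\delta_{j,t},\Gamma_j^{-1}\delta_{j,t}\rangle,\qquad \Gamma_j^{-1}=\frac N{\nu^2}\big(pI-(p-1)x_jx_j^\top\big).$$

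Under $\mathbb P_V$, $\mathcal M$ is a stopped martingale with predictable variation $\mathcal I$. Stopping it before the variation exceeds $v$ gives

$$\mathbb P_V(|\mathcal M|\ge x,\ \mathcal I\le v)\le v/x^2. \tag{33}$$

We have $\|\delta_j\|\le C|\eta|(|M_{kj}|+|\eta|)^d$ and $2d\ge p-1$. On $\mathcal E$, therefore,

$$\sum_j\|\delta_{j,t}\|^2=O\big(\eta^2(|q(t-1)|^{p-1}+N^{-d})\big). \tag{34}$$

By Proposition A.5(a), all times up to $s_k+O(1/h)$ together contribute only $O(\eta^2/\epsilon^2)$ to $\mathcal I$.

### D.3 Proof of Theorem 3.2

**Part (a).** Let $u$ be the unit vector along $-(I-VV^\top)x_{k,0}$, so that $u_k(0)\to-1$. Take $V'=V(K\epsilon)$. Write $\beta,\beta'$ for the recovery times defined by $V,V'$, and put $t_1=\beta+\lceil2(hN)^{-1/2}\rceil$.

Since $hN=O(1)$, we have $h=O(\epsilon)$. On $\mathcal E$ the steps of $q$ are $O(h)$, so $q(t)\le\alpha+C_1\epsilon$ for all $t\le t_1$. Lemma D.1 gives $\langle v_k',x_{k,t}\rangle\le q(t)-c_1K\epsilon$ at those times. The constants $C_1$ and $c_1>0$ do not depend on $K$. For $K>C_1/c_1$, it follows that $\mathbb P_V(t_1\le Q,\ \beta'>t_1)\to1$.

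Suppose $\mathbb P_V(|\hat T-\beta|>(hN)^{-1/2})\le1/2$, since otherwise there is nothing to prove. Then the event

$$\mathcal A=\{|\hat T-\beta|\le(hN)^{-1/2},\ t_1\le Q,\ \beta'>t_1\}$$

has $\mathbb P_V$-probability at least $1/2-o(1)$. It is determined by time $t_1\wedge Q$, and it implies $|\hat T-\beta'|>(hN)^{-1/2}$.

By (34), $\mathcal I\le C_2$ on $\mathcal E$ for a constant $C_2$. Apply (33) with $x=2\sqrt{C_2}$ and change measure:

$$\mathbb P_{V'}(\mathcal A)\ge e^{-2\sqrt{C_2}-C_2/2}\big(\tfrac14-o(1)\big).$$

This proves (a).

**Part (b).** Let $b$ be the maximizer for the simple stage $k$, and let $u$ be the unit vector along $\operatorname{sgn}(y_{kb})(I-VV^\top)x_{b,0}$. Put

$$V^x=V(\eta),\qquad \eta=\tfrac p2Lx\,\epsilon_*.$$

Write $\tau^x$ for the certified time defined by $V^x$, and $\tau=\tau^0$. We observe the run up to $t_1=(\tau+\lceil1/h\rceil)\wedge Q$.

*The latent time moves by $x\rho_k$.* Work on $\mathcal E$. The overlaps defined by $V^x$ differ from $M$ only in row $k$, and by $O(|\eta|)=o(\chi)$. By Lemma C.1, $\tau^x$ is the first crossing of $\chi$ by the perturbed maximum $\zeta^x$, and $\tau^x=\tau+o(1/h)$. Near $\tau$, (31) and Lemma D.1 give $\zeta^x=\zeta+\eta+o(\epsilon_*)$. Then (30) yields

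$$\tau^x=\tau+(x+o(1))\rho_k. \tag{35}$$

*The experiment is asymptotically normal.* Compare the true shifts with

$$\tilde\delta_{j,t}=\mu\eta\,u\,\mathbf 1\{j=k,\ s_k<t\le s_k+n_*\}.$$

Since $\langle u,x_k\rangle^2\le1-q^2$, for $t>s_k$ we have $\|\delta_{k,t}-\mu\eta u\|^2=O(\eta^2(1-q+\eta^2))$. Over the transition window after $s_k$, $h\sum(1-q)=O(1)$. Moreover, $t_1=s_k+n_*+O(1/h)$. These facts, with (34) for the times up to $s_k$ and $\|\delta_j\|^2=O(\eta^2N^{-d})$ for $j\ne k$, give

$$N\sum_{t,j}\big\|\delta_{j,t}\mathbf 1_{t\le t_1}-\tilde\delta_{j,t}\big\|^2=O(\eta^2/\epsilon^2)=O(1/\ell).$$

By the argument for (33), replacing $\delta$ by $\tilde\delta$ changes $\mathcal M$ by $o_{\mathbb P}(1)$. The same estimates give

$$\mathcal I=\frac{pN}{\nu^2}\mu^2\eta^2n_*+o(1)=\frac{x^2}{\varsigma_k^2}+o(1).$$

The shifts $\tilde\delta$ are linear in $x$. The martingale central limit theorem therefore gives, for each fixed $x$ and the observations up to $t_1$,

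$$\log\frac{d\mathbb P_{V^x}}{d\mathbb P_V}=x\,\mathcal S_N-\frac{x^2}{2\varsigma_k^2}+o_{\mathbb P}(1),\qquad \mathcal S_N\Rightarrow\mathcal N(0,\varsigma_k^{-2}), \tag{36}$$

where $\mathcal S_N$ does not depend on $x$.

*Reduction to estimating $x$.* We use two standard consequences of (36). By Le Cam's first lemma, the stopped laws $\mathbb P_{V^x}$ are contiguous to $\mathbb P_V$. By the local asymptotic minimax theorem (van der Vaart & Wellner, 1996, Theorem 3.11.5), every sequence of estimators $\hat x$ and every $a'>0$ satisfy

$$\sup_{I\text{ finite}}\liminf_N\max_{x\in I}\mathbb P_{V^x}(|\hat x-x|>a')\ge\mathbb P\big(|\mathcal N(0,\varsigma_k^2)|>a'\big). \tag{37}$$

Given a first-order monitor, set $\hat x=(\hat T\wedge t_1-\tau\wedge t_1)/\rho_k$. This is determined by time $t_1$. Fix $a'>a$. Since $\rho_k=o(1/h)$, the event

$$\big\{t_1<Q,\ |\tau^x-\tau-x\rho_k|\le(a'-a)\rho_k\big\}$$

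is also determined by time $t_1$. By (35) and contiguity, its $\mathbb P_{V^x}$-probability tends to one. On this event, $|\hat T-\tau^x|\le a\rho_k$ implies $|\hat x-x|\le a'$. Apply (37) and let $a'\downarrow a$. This proves (b). ∎
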